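\documentclass{article}
\usepackage{fullpage}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bsigma}{\bm{\sigma}}

\title{\textbf{A Short Proof for AdaGrad under Anisotropic Generalized Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Pan and Zhang bounded the $\ell_1$-norm of the gradients along the iterates of AdaGrad for nonconvex objectives with anisotropic $(\bL_0,\bL_1)$-smoothness and coordinate-wise bounded variance. We give a self-contained proof of their theorem in under two pages. A single scalar inequality controls both the bias of the adaptive step and the gradient-dependent curvature. Two tangent lines then make the accumulated progress linear on every sample path. As a result, no a priori bound on the gradients or on AdaGrad's denominators is needed. We recover every term of the original rate, with explicit constants and no additional assumptions.
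\end{abstract}

\section{Introduction}

Consider the stochastic problem
\begin{align}\label{eq:problem}
    \min_{\bw\in\RR^d} f(\bw)\triangleq\EE_\xi[f(\bw;\xi)].
\end{align}
Given stochastic gradients $\bg_0,\bg_1,\dots$, AdaGrad~\citep{duchi,streeter} updates coordinate $j$ by
\begin{align*}
    w_{t+1,j}=w_{t,j}-\eta\,\frac{g_{t,j}}{\lambda_{t,j}},
    \qquad
    \lambda_{t,j}^2=\epsilon^2+g_{0,j}^2+\dots+g_{t,j}^2 .
\end{align*}
\citet{lpz} analyzed this method when each coordinate has its own noise level and its own curvature bound, which may grow with the corresponding partial derivative. Their main result, Theorem~5.3, is a nonconvex $\tilde\cO(1/\sqrt T)$ rate for the squared $\ell_1$-norm of the gradient. The dimension appears explicitly only in logarithms and in the product $d\epsilon$, and $1/\epsilon$ appears only in logarithms.

A proof has to deal with three difficulties. The denominator $\lambda_{t,j}$ is correlated with $g_{t,j}$, so the step is biased. The curvature depends on the gradient. Finally, the errors add up to a multiple of $\ln(\lambda_{T-1,j}/\epsilon)$, which depends on the very gradients that are to be bounded. The original proof treats these separately. The third takes the most work: it uses a second descent argument to bound the denominators in advance. This leads to the question: \textit{Does the full theorem follow from one descent argument, with no advance bound on the denominators?}

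We show that it does. The first two difficulties are resolved by the same triangle inequality in $\RR^3$. For the third, we replace the progress term and the logarithm by tangent lines before taking expectations. The slopes are chosen so that the logarithm only doubles an error that the progress term already carries.

The paper makes the following contributions.
\begin{enumerate}
    \item We prove a scalar inequality (Lemma~\ref{lem:step}) that handles the bias and the gradient-dependent curvature together, without case distinctions.
    \item We derive the theorem of \citet{lpz} from it by a pathwise linearization. The result (Theorem~\ref{thm:main}) has explicit constants for every $\eta\le 1/(2\Norm{\bL_1}_\infty)$.
    \item We settle two small issues in the original formulation, concerning the radius in the smoothness assumption and an inverted ratio in the step size (Remarks~\ref{rem:radius} and~\ref{rem:step}).
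\end{enumerate}
The whole proof is in Appendices~\ref{app:prelim} and~\ref{app:proof}. It invokes no result from the papers cited.

\section{Related Work}\label{sec:related}

\paragraph{Surrogate step sizes.}
\citet{ward} introduced the comparison of the adaptive denominator with a surrogate that does not depend on the current sample. They bound the difference by the noise, apply Young's inequality, and sum the squared steps to a logarithm. We use their surrogate and all three of these steps. \citet{defossez} gave a simple coordinate-wise analysis for bounded stochastic gradients, using a slightly different surrogate that \citet{lpz} adopt.

\paragraph{Convergence results under anisotropic smoothness.}
For $\bL_1=0$, the closest work is that of \citet{jmm}, who obtained a comparable $\ell_1$ rate concurrently with \citet{lpz}. Like both papers, we bound $\sum_j(\sum_t\partial_jf(\bw_t)^2)^{1/2}$. Like \citet{jmm}, we split the denominator into a gradient part and a noise part. \citet{zliu} and \citet{wjiang} treat heavy-tailed noise under global smoothness, and the latter also uses this splitting on each sample path.

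\paragraph{Convergence results under generalized smoothness.}
The isotropic $(L_0,L_1)$ condition is due to \citet{zhang19}. Our descent lemma is a discrete form of the Gr\"onwall argument used there and by \citet{zhang20}. For the scalar-step method AdaGrad-Norm, \citet{faw} prove a one-step inequality of the same shape as ours and combine it with a stopping time. \citet{wang} give a simpler analysis through an auxiliary function, at the price of polynomial dependence on $1/\epsilon$. These last two papers allow affine variance, which we do not consider. \citet{mazumder} obtain high-probability bounds for AdaGrad with clipping. Apart from the original, we know of no proof of the theorem studied here.

\section{Preliminaries}

\subsection{Notations}
For a vector $\mathbf a$ with nonnegative entries, let $\Norm{\bw}_{\mathbf a}^2=\sum_j a_jw_j^2$. Inverses of vectors are entrywise, and $1/0=\infty$ in step size conditions. We write $\EE_t$ for expectation conditional on $\bg_0,\dots,\bg_{t-1}$. Sums over $t$ run from $0$ to $T-1$, and sums over $j$ from $1$ to $d$.

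\subsection{Problem Settings and Assumptions}
We apply Algorithm~\ref{alg:adagrad} to problem~\eqref{eq:problem}, with $f$ differentiable on $\RR^d$. All assumptions are those of \citet{lpz}.

\begin{assumption}[Lower bound]\label{asm:lower}
    For some $f^*\in\RR$ we have $f\ge f^*$ on $\RR^d$.
\end{assumption}

\begin{assumption}[Anisotropic $\bL$-smoothness]\label{asm:smooth}
    For some positive vector $\bL$ and all $\bw,\bw'\in\RR^d$, we have
    $\Norm{\nabla f(\bw)-\nabla f(\bw')}_{\bL^{-1}}\le\Norm{\bw-\bw'}_{\bL}$.
\end{assumption}

\begin{assumption}[Unbiased gradients]\label{asm:unbiased}
    The samples $\xi$ are independent, and $\EE[\nabla f(\bw;\xi)]=\nabla f(\bw)$ for all $\bw$.
\end{assumption}

\begin{assumption}[Anisotropic noise]\label{asm:noise}
    For some positive vector $\bsigma$ and all $\bw$ and $j$, we have
    $\EE[(\partial_jf(\bw;\xi)-\partial_jf(\bw))^2]\le\sigma_j^2$.
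\end{assumption}

Let $\Delta=f(\bw_0)-f^*$. We take $\Delta>0$, since otherwise $\bw_0$ is already a minimizer.

\begin{algorithm}[ht]
\caption{AdaGrad}\label{alg:adagrad}
\begin{algorithmic}[1]
    \STATE \textbf{Input:} $\bw_0\in\RR^d$, $\eta>0$, $\epsilon>0$, batch size $M$, horizon $T$
    \STATE $\lambda_{-1,j}=\epsilon$ for all $j$
    \FOR{$t=0$ \textbf{to} $T-1$}
    \STATE Let $\bg_t$ be the average of $\nabla f(\bw_t;\xi)$ over $M$ fresh samples
    \STATE $\lambda_{t,j}=(\lambda_{t-1,j}^2+g_{t,j}^2)^{1/2}$ and $w_{t+1,j}=w_{t,j}-\eta\,g_{t,j}/\lambda_{t,j}$ for all $j$
    \ENDFOR
\end{algorithmic}
\end{algorithm}

\section{AdaGrad with Anisotropic Assumptions}

We begin with bounded curvature. The following is Theorem~4.3 of \citet{lpz}, with the step size corrected as in Remark~\ref{rem:step}. Their convex warm-up result rests on a separate regret argument and is not our subject.

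\begin{theorem}[Nonconvex convergence of AdaGrad]\label{thm:smooth}
    Suppose that Assumptions~\ref{asm:lower}--\ref{asm:noise} hold. Then Algorithm~\ref{alg:adagrad} with $\eta=\sqrt{\Delta/\Norm{\bL}_1}$ satisfies
    \begin{align*}
        \frac1T\Bigg(\EE\sqrt{\sum_t\Norm{\nabla f(\bw_t)}_1^2}\Bigg)^2
        =\tilde\cO\Bigg(&\frac{\sqrt{\Norm{\bL}_1\Delta}\Norm{\bsigma}_1}{\sqrt{MT}}
        +\frac{\Norm{\bsigma}_1^2}{M\sqrt T}+\frac{\Norm{\bL}_1\Delta}{T}\\
        &+\frac{d\epsilon\sqrt{\Norm{\bL}_1\Delta}}{T}+\frac{d\epsilon\Norm{\bsigma}_1}{\sqrt M\,T}\Bigg).
    \end{align*}
\end{theorem}

This is the case $\bL_0=\bL$, $\bL_1=0$ of Theorem~\ref{thm:main} below. In this case there is a shortcut for the logarithm, which \citet{jmm} use. Each coordinate moves by at most $\eta$ per step, so the gradient grows at most linearly in $t$, and $\EE\ln\lambda_{T-1,j}=\cO(\ln T)$. The shortcut is lost in the next section, whose assumption admits functions such as $\cosh w$. Along a path with bounded steps the gradient can then grow exponentially, and the same reasoning gives only $\cO(T)$.

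\section{AdaGrad with Generalized Anisotropic Smoothness}

We now replace Assumption~\ref{asm:smooth} by Assumption~5.1 of \citet{lpz}.

\begin{assumption}[Anisotropic $(\bL_0,\bL_1)$-smoothness]\label{asm:gen}
    There are a positive vector $\bL_0$ and a nonnegative vector $\bL_1$ such that, with $[\bL(\bw)]_j=L_{0,j}+L_{1,j}|\partial_jf(\bw)|$,
    \begin{align}\label{eq:gen}
        \Norm{\nabla f(\bw)-\nabla f(\bw')}_{\bL(\bw)^{-1}}\le\Norm{\bw-\bw'}_{\bL(\bw)}
        \qquad\text{whenever }\Norm{\bw-\bw'}_{\bL_1}\le\sqrt d .
    \end{align}
\end{assumption}

\begin{remark}[The radius]\label{rem:radius}
    The original proof applies \eqref{eq:gen} directly to consecutive iterates. However, $\eta\le1/(4\Norm{\bL_1}_\infty)$ gives only $\Norm{\bw_{t+1}-\bw_t}_{\bL_1}^2\le d/(16\Norm{\bL_1}_\infty)$, and this bound exceeds $d$ when $\bL_1$ is small. Lemma~\ref{lem:descent} subdivides the step. It therefore works with the assumption as written, or with any other positive radius.
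\end{remark}

\begin{theorem}[Convergence of AdaGrad with generalized smoothness]\label{thm:main}
    Suppose that Assumptions~\ref{asm:lower}, \ref{asm:unbiased}, \ref{asm:noise} and~\ref{asm:gen} hold, and let $0<\eta\le1/(2\Norm{\bL_1}_\infty)$. Define
    \begin{align*}
        C&=8\eta\Norm{\bL_0}_1+\frac{64\Norm{\bsigma}_1}{\sqrt M},
        &R&=d\epsilon+\sqrt{\frac{T+1}{M}}\Norm{\bsigma}_1,\\
        \ell&=\ln\frac{4(C+R)}{\epsilon},
        &Q&=\frac{4\Delta}{\eta}+C\ell .
    \end{align*}
    Then Algorithm~\ref{alg:adagrad} satisfies
    \begin{align}\label{eq:explicit}
        \frac1T\Bigg(\EE\sqrt{\sum_t\Norm{\nabla f(\bw_t)}_1^2}\Bigg)^2\le\frac{9\,Q(Q+R)}{T}.
    \end{align}
    In particular, for $\eta=\min\big\{1/(4\Norm{\bL_1}_\infty),\sqrt{\Delta/\Norm{\bL_0}_1}\big\}$, the left side of \eqref{eq:explicit} is
    \begin{equation}\label{eq:rate}
    \begin{aligned}
        &\tilde\cO\Bigg(\frac{\sqrt{\Norm{\bL_0}_1\Delta}\Norm{\bsigma}_1}{\sqrt{MT}}
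        +\frac{\Norm{\bsigma}_1^2}{M\sqrt T}+\frac{\Norm{\bL_0}_1\Delta}{T}\Bigg)
        +\tilde\cO\Bigg(\frac{\Norm{\bL_1}_\infty\Delta\Norm{\bsigma}_1}{\sqrt{MT}}
        +\frac{\Norm{\bL_1}_\infty^2\Delta^2}{T}\Bigg)\\
        &\qquad+\tilde\cO\Bigg(\frac{d\epsilon\big(\sqrt{\Norm{\bL_0}_1\Delta}+\Norm{\bL_1}_\infty\Delta\big)}{T}
        +\frac{d\epsilon\Norm{\bsigma}_1}{\sqrt M\,T}\Bigg),
    \end{aligned}
    \end{equation}
    where $\tilde\cO$ hides an absolute constant and a factor of at most $\ell^2$.
\end{theorem}

The rate \eqref{eq:rate} agrees term by term with Theorem~5.3 of \citet{lpz}, whose $\tilde\cO$ also hides a squared logarithm.

\begin{remark}[The step size]\label{rem:step}
    The original statement has $\sqrt{\Norm{\bL_0}_1/\Delta}$ in place of $\sqrt{\Delta/\Norm{\bL_0}_1}$. This is a misprint, as the original proof balances $\Delta/\eta$ against $\eta\Norm{\bL_0}_1$. With the printed value the rate is false. Take $d=M=1$, $T\ge2$, $f(w)=w^2/(2T)$, $w_0=\sqrt{2T}$ and exact gradients. The assumptions hold with $\Delta=1$, $L_0=1/T$ and $L_1=\sigma=\epsilon=T^{-2}$. The printed step size is $T^{-1/2}$, so $w_t\ge(\sqrt2-1)\sqrt T$ for all $t<T$. The left side of \eqref{eq:explicit} is then at least $(\sqrt2-1)^2/T$, whereas \eqref{eq:rate} is $\tilde\cO(T^{-2})$.
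\end{remark}

\begin{table}[t]
\caption{How each proof handles the main steps. Lemma numbers in the second column refer to \citet{lpz}. All three proofs use a descent inequality and sum the squared steps to a logarithm.}
\label{tab:compare}
\centering\small
\medskip
\begin{tabular}{>{\raggedright\arraybackslash}p{2.4cm}>{\raggedright\arraybackslash}p{4.6cm}>{\raggedright\arraybackslash}p{4.2cm}>{\raggedright\arraybackslash}p{2.7cm}}
\toprule
Step & \citet{lpz} & \citet{jmm}, $\bL_1=0$ & This paper\\
\midrule
Bias of the step & Surrogate and moment estimates for $|g|-\sqrt{\EE g^2}$ (F.1) & Surrogate of \citet{ward} & Same surrogate, Lemma~\ref{lem:step}\\
\addlinespace
$\bL_1$ term & Two cases and Jensen's inequality (F.2), treated again in F.4 & Not covered & The same lemma\\
\addlinespace
Logarithm of the denominator & Second descent argument (F.4) and a transcendental inequality (G.4) & Deterministic bound on gradient growth & $\ln x\le x$\\
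\addlinespace
Removing the weights & Cauchy--Schwarz over paths and over coordinates, then F.4 & Cauchy--Schwarz over paths, then a quadratic inequality & $x^2\ge0$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Comparison with the original proof.}
Table~\ref{tab:compare} lists what has been removed. Lemmas~F.1 and~F.2 of \citet{lpz} are replaced by one pointwise computation. Their longest step, the bound on $\EE\sum_j\lambda_{T-1,j}$ in Lemma~F.4, is not needed, and neither is the solution of $x\le C_0+C_1\ln x$ on which it rests.

\textbf{Comparison with the smooth case.}
The proof of \citet{jmm} is the simplest we know for a bound of this kind. It uses one descent argument, but it relies on the shortcut described after Theorem~\ref{thm:smooth}, and hence on $\bL_1=0$. Our proof drops both that growth bound and the final quadratic inequality, and it covers general $\bL_1$.

\begin{remark}[Technical contribution]
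    The ingredients credited in Section~\ref{sec:related} are not ours, and tangent-line bounds for $x^2$ and $\ln x$ are classical. To our knowledge, two points are new in this analysis. First, the estimate that controls the bias also controls the $\bL_1$ term pointwise, as in \eqref{eq:two}. Second, the tangent lines in \eqref{eq:tangent} can be given the same error term and applied on each path. Linearity of expectation then finishes the proof, and no implicit inequality has to be solved.
\end{remark}

\section{Conclusion}
The nonconvex guarantee for AdaGrad under anisotropic generalized smoothness follows from a descent lemma, one scalar inequality and two tangent lines. Beyond the descent lemma, allowing the curvature to grow with the gradient costs only the second inequality in \eqref{eq:two}.

\appendix

\section{Proof Preliminaries}\label{app:prelim}

\paragraph{Notations.}
Put
\begin{align*}
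    \mu_{t,j}=\partial_jf(\bw_t),\qquad
    n_{t,j}=g_{t,j}-\mu_{t,j},\qquad
    u_{t,j}=g_{t,j}/\lambda_{t,j}\in[-1,1],\qquad
    s_j=\sigma_j/\sqrt M .
\end{align*}
Given the past, $n_{t,j}$ is an average of $M$ independent centered variables, so $\EE_t[n_{t,j}]=0$ and $\EE_t[n_{t,j}^2]\le s_j^2$. The gradient of $f$ is continuous by \eqref{eq:gen}, and $\Norm{\bw_t-\bw_0}_\infty\le\eta T$. Hence all expectations below are finite.

\begin{lemma}[Descent lemma]\label{lem:descent}
    Under Assumption~\ref{asm:gen}, if $\bw,\bh\in\RR^d$ and $L_{1,j}|h_j|\le\frac12$ for all $j$, then
    \begin{align*}
        f(\bw+\bh)\le f(\bw)+\langle\nabla f(\bw),\bh\rangle+\Norm{\bh}_{\bL(\bw)}^2 .
    \end{align*}
\end{lemma}

\begin{proof}
    Let $q=\Norm{\bh}_{\bL(\bw)}^2$ and $p(\tau)=\sum_j|h_j|\,|\partial_jf(\bw+\tau\bh)-\partial_jf(\bw)|$. For $\delta>0$ with $\delta\Norm{\bh}_{\bL_1}\le\sqrt d$,
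    \begin{align*}
        p(\tau+\delta)-p(\tau)\le\delta\Norm{\bh}_{\bL(\bw+\tau\bh)}^2\le\delta\big(q+\tfrac12p(\tau)\big).
    \end{align*}
    The first inequality follows from Cauchy--Schwarz and \eqref{eq:gen} at the point $\bw+\tau\bh$. The second uses $L_{1,j}h_j^2\le\frac12|h_j|$. So if $\tau\le1$ and $p(\tau)\le2\tau q$, then $p(\tau+\delta)\le2(\tau+\delta)q$. Induction from $p(0)=0$ gives $p(\tau)\le2\tau q$ on $[0,1]$. Therefore $f(\bw+\bh)-f(\bw)-\langle\nabla f(\bw),\bh\rangle\le\int_0^1p(\tau)\,{\rm d}\tau\le q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Since $|u_{t,j}|\le1$ and $\eta L_{1,j}\le\frac12$, Lemma~\ref{lem:descent} applies to the step $h_j=-\eta u_{t,j}$ and gives
\begin{align}\label{eq:descent}
    \frac{f(\bw_t)-f(\bw_{t+1})}{\eta}\ge
    \sum_j\Big(\mu_{t,j}u_{t,j}-\tfrac12|\mu_{t,j}|\,u_{t,j}^2-\eta L_{0,j}u_{t,j}^2\Big).
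\end{align}
The next lemma bounds the first two terms together. After that we sum over $t$ and linearize.

\begin{lemma}[One step in one coordinate]\label{lem:step}
    Let $a,s>0$ and $\mu\in\RR$, and let $g=\mu+n$ with $\EE[n]=0$ and $\EE[n^2]\le s^2$. Put $u=g/\sqrt{a^2+g^2}$ and $b=\sqrt{a^2+\mu^2+s^2}$. Then
    \begin{align*}
        \EE\big[\mu u-\tfrac12|\mu|u^2\big]\ge\frac{\mu^2}{4b}-8s\,\EE[u^2].
    \end{align*}
\end{lemma}

\begin{proof}
    The vectors $(a,\mu,s)$ and $(a,g,0)$ are at distance $r=\sqrt{n^2+s^2}$, so their lengths differ by at most $r$. Multiplying by $|u|$ gives $|bu-g|\le r|u|$. Since $|u|\le1$ and $|g|\le|\mu|+r$, it follows that
    \begin{align}\label{eq:two}
        b\mu u\ge\mu g-|\mu|\,r|u|
        \qquad\text{and}\qquad
        bu^2\le(|g|+r)|u|\le|\mu|+2r|u| .
    \end{align}
    Combining these and using $2xy\le x^2/8+8y^2$,
    \begin{align*}
        b\big(\mu u-\tfrac12|\mu|u^2\big)
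        \ge\mu g-\frac{\mu^2}{2}-2|\mu|\,r|u|
        \ge\mu g-\frac{\mu^2}{2}-\frac{\mu^2r^2}{8s^2}-8s^2u^2 .
    \end{align*}
    As $\EE[g]=\mu$ and $\EE[r^2]\le2s^2$, the right side has mean at least $\mu^2/4-8s^2\EE[u^2]$. Divide by $b$ and use $b\ge s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Let $b_{t,j}=(\lambda_{t-1,j}^2+\mu_{t,j}^2+s_j^2)^{1/2}$ and $c_j=8\eta L_{0,j}+64s_j$, so that $\sum_jc_j=C$. Apply Lemma~\ref{lem:step} to \eqref{eq:descent} under $\EE_t$, with $a=\lambda_{t-1,j}$. Summing over $t$ and using $f\ge f^*$, we get
    \begin{align}\label{eq:budget}
        \sum_j\EE[P_j]\le\frac{4\Delta}{\eta},
        \qquad\text{where}\qquad
        P_j=\sum_t\Big(\frac{\mu_{t,j}^2}{b_{t,j}}-\frac{c_j}{2}u_{t,j}^2\Big).
    \end{align}

    We now bound $P_j$ from below on every sample path. Fix $j$, drop it from the notation, and set
    \begin{align*}
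        G=\Big(\sum_t\mu_t^2\Big)^{1/2},\qquad
        N=\Big(\epsilon^2+s^2+\sum_tn_t^2\Big)^{1/2},\qquad
        H=G+N .
    \end{align*}
    The number $b_t$ is the length of $(0,\mu_0,\dots,\mu_{t-1},\mu_t,0)+(\epsilon,n_0,\dots,n_{t-1},0,s)$, so $b_t\le H$. In the same way, $\lambda_{T-1}\le H$. Also $u_t^2=1-\lambda_{t-1}^2/\lambda_t^2\le2\ln(\lambda_t/\lambda_{t-1})$, which telescopes. Thus
    \begin{align*}
        P\ge\frac{G^2}{H}-c\ln\frac H\epsilon .
    \end{align*}
    For any $\rho>0$, the inequalities $(G-\rho H)^2\ge0$ and $\ln x\le x$ at $x=\rho^2H/c$ give
    \begin{align}\label{eq:tangent}
        \frac{G^2}{H}\ge2\rho G-\rho^2H
        \qquad\text{and}\qquad
        c\ln\frac H\epsilon\le\rho^2H+c\ln\frac{c}{\rho^2\epsilon}.
    \end{align}
    Choose the constant $\rho=\frac12\sqrt{Q/(Q+R)}\le\frac12$. Since $\ell\ge\ln4>1$, we have $c\le C\le Q$. Hence $c/\rho^2=4c+4Rc/Q\le4(C+R)$, and the last logarithm in \eqref{eq:tangent} is at most $\ell$. Therefore
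    \begin{align}\label{eq:linear}
        P\ge2\rho G-2\rho^2(G+N)-c\ell\ge\rho G-2\rho^2N-c\ell .
    \end{align}

    Restore the index $j$. We have $\EE[N_j]\le(\EE[N_j^2])^{1/2}\le\epsilon+\sqrt{T+1}\,s_j$, so $\sum_j\EE[N_j]\le R$. Substituting \eqref{eq:linear} into \eqref{eq:budget} gives
    \begin{align*}
        \rho\sum_j\EE[G_j]\le Q+2\rho^2R\le\frac32Q,
        \qquad\text{and so}\qquad
        \sum_j\EE[G_j]\le3\sqrt{Q(Q+R)} .
    \end{align*}
    The triangle inequality in $\RR^T$, applied to the $d$ vectors $(|\mu_{t,j}|)_t$, gives $(\sum_t\Norm{\nabla f(\bw_t)}_1^2)^{1/2}\le\sum_jG_j$. This proves \eqref{eq:explicit}.

    For \eqref{eq:rate}, write $A=\sqrt{\Norm{\bL_0}_1\Delta}+\Norm{\bL_1}_\infty\Delta$ and $S=\Norm{\bsigma}_1/\sqrt M$. The stated step size satisfies $\Delta/\eta\le4A$ and $\eta\Norm{\bL_0}_1\le A$, so $Q\le64\ell(A+S)$. Together with $R\le d\epsilon+\sqrt{2T}\,S$, this yields
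    \begin{align*}
        \frac{Q(Q+R)}{T}
        =\cO\Big(\ell^2\,\frac{A^2+S^2}{T}+\ell\,\frac{AS+S^2}{\sqrt T}+\ell\,\frac{d\epsilon(A+S)}{T}\Big).
    \end{align*}
    Substituting $A$ and $S$ and using $S^2/T\le S^2/\sqrt T$ gives \eqref{eq:rate}.
\end{proof}

\end{document}
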